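\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{~$\Box$\medskip}

\title{How Much More Powerful Is a\\ Non-Emitting Markov Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical non-emitting Markov model can carry information over an
unbounded distance.  We prove that it can nevertheless be converted
into an ordinary Markov model of the same order whose perplexity is at
most 3.18 times as large on every sufficiently long text, whatever the
order and the alphabet.  The constant cannot be lowered to 2.47, and
for trigram models the best constant is exactly 2.  If the
non-emitting model has order $n$ and the Markov model has order $n+d$,
then the worst-case loss is $(1+o(1))\log\min(n,d)/d$ bits per symbol
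as $n$ and $d$ grow.
\end{abstract}

\section{Introduction}

Ristad and Thomas \cite{rt96,rt98} changed the interpolated Markov
model in one respect: once a symbol is dropped from the context, it
stays dropped.  They proved that the resulting non-emitting model need
not be equivalent to a Markov model of any order, and they found that
it predicts English better than the interpolated model of the same
order.  Their theorem is qualitative and their measurements concern
particular corpora.  We ask the question that lies between the two.
By how much can a non-emitting model possibly outpredict a Markov
model of the same order, or of a somewhat larger one?

The known tools for such a comparison count hidden states.  Sharan,
Kakade, Liang and Valiant \cite{sklv} show that a Markov model of
order $m$ predicts the output of an $S$-state hidden Markov model with
an average loss of at most $(\log S)/m$ bits, and that this is tight
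up to a constant factor.  Results of the same kind for individual
sequences go back to Feder, Merhav and Gutman \cite{fmg,mf}.  The only
thing hidden in an order $n$ non-emitting model is the state order.
If we charge for that alone, this line of argument bounds the loss of
an order $n+d$ Markov model by $(\log n)/(d+1)$.  At equal orders,
that is a factor of $n$ in perplexity.  No argument that merely counts
hidden values can do better.  For instance, the source
$x_t=x_{t-n}+j \bmod n$, with a uniform start and a hidden uniform
constant $j$, has perplexity 1, but perplexity $n$ under the best
order $n$ Markov model.

We show that the true factor for non-emitting models is bounded by an
absolute constant, which lies between 2.47 and 3.18.  The Markov model
is constructed from the non-emitting model alone, and the guarantee
holds on every text, including texts that neither model describes
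well.  We also find the loss with $d$ additional orders, including its
leading constant.  In particular, $O(\gamma^{-1}\log\gamma^{-1})$
additional orders bring the loss below $\gamma$ bits per symbol,
however large $n$ is.  To our knowledge, no bound independent of $n$
was previously known.

Section~\ref{advantage-section} defines the quantity to be bounded.
Section~\ref{local-section} explains how to turn predictors for blocks
of symbols into a Markov model, and sharpens the counting argument.
Section~\ref{tree-section} contains the main construction, which
arranges such predictors in a tree.  Section~\ref{lower-section}
builds non-emitting models for which the loss is large, and
section~\ref{conclude-section} says what is left open.
Appendix~\ref{general-appendix} extends the upper bound, with a larger
constant, to the non-hierarchical and backoff variants of the model.

Strings are written as in \cite{rt98}.  The alphabet $A$ has $k$
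symbols, $x_s^t$ stands for $x_s\ldots x_t$, which is the empty string
$\epsilon$ when $s=t+1$, and $x^t=x_1^t$.  Logarithms are to base 2.
Throughout, $n\geq1$ is the order of the non-emitting model and
$m=n+d$, with $d\geq0$, is the order of the Markov model.

\section{The Advantage}\label{advantage-section}

A hierarchical non-emitting model
$\phi=\langle A,n,\delta,\lambda\rangle$ starts in the state
$\epsilon$.  In the state $w$ it makes one of two moves.  With
probability $\lambda(w)$ it {\em emits\/} a symbol $y$ drawn from
$\delta(\cdot|w)$ and enters the state $wy$.  Otherwise it {\em
drops\/} the first symbol of $w$.  Here $\lambda(\epsilon)=1$, and
$\lambda(w)=0$ when $|w|>n$.  We write $p_w(v)$ for the probability
that the output begins with the string $v$ when the model is started
in the state $w$, and we put $p=p_\epsilon$.

At every moment of a run, the state is a substring $x_s^t$ of the
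output.  Emitting increases $t$ by one and dropping increases $s$ by
one.  Let $s_t$ be the value of $s$ when $x_t$ is emitted.  Then
\begin{equation}\label{pointer}
  s_1\leq s_2\leq\cdots \qquad\mbox{and}\qquad t-n\leq s_t\leq t .
\end{equation}

A Markov model of order $m$ is a conditional distribution $\mu(y|w)$,
$w\in A^m$.  We score it by
$\mu(x^T)=\prod_{t=m+1}^T\mu(x_t|x_{t-m}^{t-1})$.  Charging it for the
first $m$ symbols would change only the constant $C$ below.  The {\em
advantage\/} $\rho(\phi,d)$ is the infimum of the numbers $\rho$ for
which some Markov model $\mu$ of order $n+d$ and some constant $C$
satisfy
\begin{equation}\label{dominate}
  p(x^T)\leq C\rho^T\mu(x^T)\qquad\mbox{for all $T$ and all $x^T$.}
\end{equation}
Thus $\rho(\phi,d)$ is a ratio of perplexities, and $\log\rho(\phi,d)$
is a difference in bits per symbol.  Summing (\ref{dominate}) over
$x^T$ shows that $\rho(\phi,d)\geq1$.  Let $\rho(n,d)$ be the supremum
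of $\rho(\phi,d)$ over all hierarchical non-emitting models of order
$n$, on all finite alphabets.

If (\ref{dominate}) holds, then Gibbs' inequality gives, for every
random text $X^T$,
\begin{equation}\label{entropy}
  {\rm E}[-\log p(X^T)]\;\geq\;
  \sum_{t=m+1}^T H(X_t|X_{t-m}^{t-1})-T\log\rho-\log C .
\end{equation}
So an upper bound on $\rho(n,d)$ limits how far a non-emitting model
can get below the order $m$ conditional entropy of any source.  We
will also use (\ref{entropy}) to prove a lower bound.

\section{Local Predictors}\label{local-section}

In this section and the next, we fix $0<\eta<1$ and replace each
$\delta(y|w)$ by $(1-\eta)\delta(y|w)+\eta/k$.  Every string of length
$T$ retains at least $(1-\eta)^T$ of its probability.  Our bounds on
the advantage will not depend on $\eta$, and so they pass to the
original model as $\eta\to0$.

A {\em block\/} is an interval $B=[a,b]$ of positions.  If its length
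is at most $m+1$, then a {\em local predictor\/} for $B$ is a
conditional distribution $K(x_a^b|x_{b-m}^{a-1})$ all of whose
next-symbol probabilities are at least $\eta/k$.  The symbol $x_{b-m}$
is the oldest one that an order $m$ Markov model can still see at the
end of the block.  Hence the chain rule factors $K$ into one order $m$
Markov model for each position of $B$.  A mixture of local predictors
is a local predictor.

Our basic example starts $\phi$ in a state that is visible throughout
the block.  For $b-m\leq s\leq t+1\leq a$ and $w=x_s^t$, let
\begin{equation}\label{start}
  Q_{s,t}(x_a^b|x_{b-m}^{a-1})=
  p_w(x_{t+1}^b)\,/\,p_w(x_{t+1}^{a-1}) .
\end{equation}
Its next-symbol probabilities are averages of values of $\delta$, so
it is a local predictor.

Predicting block by block requires a clock, which a Markov model does
not have.  The following lemma removes the clock at no cost per
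symbol.

\begin{lemma}\label{clock-lemma}
Let $\kappa_1,\ldots,\kappa_L$ be Markov models of order $m$, indexed
modulo $L$, with all probabilities at least $\eta/k$.  Let
$\rho,C_0\geq1$.  Suppose that
\[
  p(x_{u+1}^{T}|x^u)\leq C_0\,\rho^{T-u}
  \prod_{t=u+1}^{T}\kappa_{t-u}(x_t|x_{t-m}^{t-1})
\]
for all strings, whenever $T\geq u\geq m$ and $L$ divides $T-u$.  Then
(\ref{dominate}) holds with
$\mu(y|w)=\frac1L\sum_i\kappa_i(y|w)$ and $C=C_0(k/\eta)^{2L}$.
\end{lemma}
\proof
Fix any string $x^T$.  For each $u=m,\ldots,m+L-1$, apply the
hypothesis to the longest stretch of whole periods that follows
position $u$ and ends by position $T$.  The conditional probability of
this stretch, which may be empty, is at least $p(x^T)$.  The stretch
omits fewer than $2L$ of the positions $m+1,\ldots,T$.  Therefore
\[
  p(x^T)\leq C\rho^T\prod_{t=m+1}^T\kappa_{t-u}(x_t|x_{t-m}^{t-1}).
\]
Take the geometric mean of these $L$ inequalities.  At each position
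we obtain the geometric mean of $\kappa_1,\ldots,\kappa_L$, which is
at most their arithmetic mean.
\qed

As a first application, we show that only half of the hidden state
orders need to be counted.

\begin{lemma}\label{count-lemma}
$\rho(n,d)^{d+1}\leq\lfloor n/2\rfloor+1$.
\end{lemma}
\proof
Consider a block $[a,b]$ of length $d+1$ with $a>m$, so that
$b-m=a-n\geq1$.  Every move increases $s+t$ by one.  Hence the run
visits exactly one state $x_s^t$ with $s+t=2a-n-1$.  The length of
this state is at most $n+1$ and has the parity of $n$.  It follows
that $(s,t)=(a-n+j,\,a-1-j)$ for some $0\leq j\leq\lfloor n/2\rfloor$.

By the Markov property of the run, $p(x_a^b|x^{a-1})$ is a convex
combination of the corresponding $\lfloor n/2\rfloor+1$ predictors
(\ref{start}).  It is therefore at most $\lfloor n/2\rfloor+1$ times
their uniform mixture.  Multiply over consecutive blocks and apply
lemma~\ref{clock-lemma} with $L=d+1$.
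\qed

For $n=1$ this gives $\rho(1,0)=1$, in agreement with the equivalence
of non-emitting and interpolated bigrams noted in \cite{rt98}.

\section{A Tree of Blocks}\label{tree-section}

The predictor of lemma~\ref{count-lemma} guesses the hidden state anew
every $d+1$ symbols.  This is wasteful when the state is short.  A
short state remains visible for a long time, and the non-emitting
model can never again consult anything to its left, so a guess about
it can be kept for a long time.  Only the states of nearly full length
must be guessed frequently, and there are few of them.

We therefore mix predictors over a binary tree of blocks.  Mixtures
over binary partitions of time are due to Veness et al.\ \cite{ptw},
who adapted context tree weighting \cite{ctw}.  Their mixture is
formed from the leaves upward and depends on the whole past.  Ours is
formed from the root downward, which keeps every predictor local.

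\subsection{Parsing a Run}

Let $\ell_r=2^r(d+1)$, let $R$ be the least integer with
$\ell_R>m+1$, and put $L=\ell_R\leq2(m+1)$.  Fix $T\geq u\geq m$ with
$T-u$ divisible by $L$.  For $0\leq r\leq R$, cut the positions
$u+1,\ldots,T$ into consecutive blocks of length $\ell_r$, called the
blocks of {\em level\/} $r$.  The blocks of level 0 are {\em leaves\/}
and those of level $R$ are {\em roots}.  Any block other than a root
is the left or the right half of its {\em parent}.

Call a block $[a,b]$ {\em good\/} for a run if $s_a\geq b-m$, and {\em
bad\/} otherwise.  By (\ref{pointer}), every leaf is good, every root
is bad, and both halves of a good block are good.  So the good blocks
with bad parents partition the positions $u+1,\ldots,T$.  We call this
partition the {\em parse\/} of the run.

A block $B=[a,b]$ of length $\ell$ can enter the parse in only $\ell$
ways, regardless of $n$.
\begin{itemize}
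\item
Let $B$ be a left half.  It is in the parse exactly when
$b-m\leq s_a<b-m+\ell$.  This says that, for some $0\leq e<\ell$, the
run emits from the state $w=x_{b-m+e}^{a-1}$.  We set
\[
  Q_{B,e}(x_a^b|x_{b-m}^{a-1})=\delta(x_a|w)\,p_{wx_a}(x_{a+1}^b).
\]
\item
Let $B$ be a right half.  It is in the parse exactly when
$s_{a-\ell}<b-m\leq s_a$.  Symbols are dropped one at a time.  So this
says that, for some $0\leq e<\ell$, the run drops $x_{b-m-1}$ and
thereby enters the state $x_{b-m}^{a-1-e}$.  We let $Q_{B,e}$ be the
predictor (\ref{start}) with $(s,t)=(b-m,\,a-1-e)$.
\end{itemize}
In either case, we call $(B,e)$ the {\em label\/} of the block, and
the move just described its {\em marker}.  A marker is specified by
its position $(s,t)$ and its kind, without reference to any symbols.
The state used by $Q_{B,e}$ has length $m+1-\ell-e\leq n$.  If this
number is negative, the label cannot occur, and we take $Q_{B,e}$ to
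be uniform.  Every $Q_{B,e}$ is a local predictor for $B$.  We write
$Q_{B,e}(x)$ for its value on the string $x^T$.

The next lemma bounds the total probability of a string by the
predictions along a single parse.

\begin{lemma}\label{parse-lemma}
For every $x^T$ there is a run whose labels $z_1,z_2,\ldots$, read
from left to right, satisfy
$p(x_{u+1}^T|x^u)\leq\prod_i Q_{z_i}(x)$.
\end{lemma}
\proof
We first check that the markers of a run occur in the same order as
their blocks.  Let $B'=[a',a-1]$ and $B=[a,b]$ be adjacent in the
parse, with $B$ of length $\ell$.
\begin{itemize}
\item
If $B$ is a left half, its marker emits $x_a$, whereas the marker of
$B'$ comes no later than the emission of $x_{a'}$.
\item
If both are right halves, the marker of $B'$ drops an earlier symbol
than the marker of $B$.
\item
If $B'$ is a left half and $B$ is a right half, then they are
siblings, because every block that is properly contained in the
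sibling of $B$ and ends at $a-1$ is a right half.  The marker of $B'$
then emits $x_{a-\ell}$.  This precedes the marker of $B$, since
$a-1-e\geq a-\ell$.
\end{itemize}

Now fix a possible initial sequence of labels $z^i=z_1\ldots z_i$, and
let $[a_i,b_i]$ be the block of $z_i$.  The labels of a run begin with
$z^i$ exactly when the run makes the $i$ corresponding markers.  This
event is decided at the moment when the last of those moves is chosen.
Apply the Markov property at that moment.  In the case of a right
half, condition further on the $e$ symbols that remain to be emitted
before position $a_i$.  We obtain
\[
  \Pr(x_{a_i}^{b_i}\,|\,x^{a_i-1},z^i)=Q_{z_i}(x)
\]
whenever the conditioning event has positive probability.  The chain
rule gives
\[
  p(x_{u+1}^T|x^u)=\sum_{z}\;
  \Big[\prod_i\Pr(z_i\,|\,x^{a_i-1},z^{i-1})\Big]\prod_i Q_{z_i}(x),
\]
where $z$ ranges over the label sequences of the runs that generate
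$x^T$.  The position $a_i$ is determined by $z^{i-1}$.  So for fixed
$x^T$, the bracketed factors are the probabilities of the outcomes of
a sequence of random choices, and their sum is at most one.  The right
side is therefore at most the largest of the products
$\prod_iQ_{z_i}(x)$.
\qed

\subsection{Conversion}

The Markov model does not know the parse, and so it must do well for
all parses at once.  Let $K_P$ be a local predictor for a block $P$.
For the left half $B$ of $P$, let $K_{P|B}$ be the marginal
distribution of the symbols in $B$.  For the right half $B'$, let
$K_{P|B'}$ be the conditional distribution of the symbols in $B'$
given those in $B$.  These are local predictors for $B$ and $B'$,
since neither half ends later than $P$, and their product is $K_P$.

In the following procedure, each block mixes its own predictors
$Q_{B,e}$ with the one that it inherits from its parent.  All roots
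are treated alike, so only one need be processed.  The inherited term
in line 5 is absent when $r=R-1$.

{\sf
\begin{tabbing}
aaa \= aaa \= aaa \= aaa \= \kill
{\sc convert}($\phi$,$d$) \\
1. \> $y_R := 0$; \\
2. \> for $r=R-1$ downto $0$ \\
3. \> \> $y_r := \ell_r+\sqrt{y_{r+1}}$; \\
4. \> \> for each level $r$ block $B$, with parent $P$ \\
5. \> \> \> $K_B := \big(\sum_{e<\ell_r}Q_{B,e}
               +\sqrt{y_{r+1}}\,K_{P|B}\big)/y_r$; \\
6. \> Factor the leaf predictors into $\kappa_1,\ldots,\kappa_L$,
      one per position; \\
7. \> return($\frac1L\sum_i\kappa_i$);
\end{tabbing}
}

\begin{lemma}\label{convert-lemma}
The Markov model returned by {\sc convert}$(\phi,d)$ satisfies
(\ref{dominate}) with $\rho=y_0^{1/(d+1)}$ and
$C=(k/\eta)^{4(m+1)}$.
\end{lemma}
\proof
The weights in line 5 sum to one, so every $K_B$ is a local predictor.
Fix $x^T$, and let $F_B=y_rK_B(x)$ for each block $B$ of level $r<R$.
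Line 5 gives $F_B\geq Q_{B,e}(x)$ for every $e$.  It also gives
$F_BF_{B'}\geq F_P$ when $B$ and $B'$ are the halves of a block $P$
other than a root.  Starting from the parse supplied by
lemma~\ref{parse-lemma} and splitting its blocks down to the leaves,
we find that
\[
  p(x_{u+1}^T|x^u)\;\leq\prod_{B\in{\rm parse}}F_B
  \;\leq\prod_{B\ {\rm a\ leaf}}F_B
  \;=\;y_0^{(T-u)/(d+1)}\prod_{B\ {\rm a\ leaf}}K_B(x).
\]
This is the hypothesis of lemma~\ref{clock-lemma}, with $C_0=1$ and
$L\leq2(m+1)$.
\qed

At equal orders, $y_0$ is a truncation of the nested radical
\[
  1+\sqrt{2+\sqrt{4+\sqrt{8+\cdots}}}\;.
\]
The model order only determines where the radical stops.

\begin{theorem}\label{upper-theorem}
For all $n$ and $d$,
\[
  \rho(n,d)^{d+1}\leq
  \min\big\{\lfloor n/2\rfloor+1,\;d+2+\sqrt{2d+2}\,\big\}.
\]
Moreover, $\sup_n\rho(n,0)<3.18$.
\end{theorem}
\proof
By lemmas~\ref{count-lemma} and~\ref{convert-lemma}, it remains to
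bound $y_0$.  Put $y_r=0$ for $r>R$.  Downward induction gives
$y_r\leq\ell_r+\sqrt{2\ell_r}+1$, because
$2\ell+2\sqrt{\ell}+1\leq(\sqrt{2\ell}+1)^2$.  The case $r=0$ is the
first claim.  When $d=0$, the case $r=4$ gives $y_4<22.7$, and then
$y_3<12.77$, $y_2<7.574$, $y_1<4.7521$ and $y_0<3.17994$.
\qed

The constant $C$ in lemma~\ref{convert-lemma} does not depend on
$\delta$ or $\lambda$.  Taking $\eta$ to be a small absolute constant,
we see that the perplexity ratio is below 3.18 on every text whose
length exceeds a fixed multiple of $n\log(2k)$.

\section{Lower Bounds}\label{lower-section}

Ristad and Thomas separate their model from the Markov models by
trapping it at one of two state orders forever
\cite[lemma~4.1]{rt98}.  We use the same device with many orders.  Let
\[
  n_j=n-2j,\qquad 0\leq j<N,\qquad 2\leq N\leq\lceil n/2\rceil .
\]
A model that always emits at length $n_j$ and always drops at length
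$n_j+1$ behaves as an order $n_j$ Markov model once it reaches that
length.  One non-emitting model can thus hold $N$ Markov models.  We
must choose them so that they are hard to tell apart from $m$ symbols,
yet disagree about the next one.

\subsection{Echoes}

Let $c_j=m+1-n_j=d+1+2j$, and define
\begin{equation}\label{sigma}
  \sigma_{N-1}=1,\qquad
  \sigma_j=\big(1+\sigma_{j+1}^{c_j}\big)^{1/c_j}
  \quad(0\leq j\leq N-2).
\end{equation}

\begin{lemma}\label{echo-lemma}
$\rho(n,d)\geq\sigma_0\geq N^{1/(d+2N-3)}$.
\end{lemma}
\proof
We build $N$ sources.  Source $j$ signals its identity every $c_j$
symbols by repeating something from $n_j$ symbols earlier.  Each
signal falls due just as the evidence of the last one leaves the
Markov model's context.  In addition, each source forges the signals
of the lower order sources, so that those signals reveal nothing about
its own.

{\em The sources.}  A symbol has tracks $j=0,\ldots,N-2$.  Track $j$
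holds a clock modulo $c_j$, a key in $\{1,\ldots,q\}$, and an echo in
$\{1,\ldots,q\}$.  The clock has a uniform phase and advances by one
at each position.  It {\em ticks\/} when it reads zero.  The keys are
independent and uniform.  We say that the track has {\em rate\/}
$\alpha$ if, at each tick, an independent coin of bias $\alpha$
decides whether the echo copies the key $n_j$ positions back.  All
other echoes are independent and uniform.  Such a track is a
stationary Markov process with entropy rate
\begin{equation}\label{track}
  2\log q-(\log q-g(\alpha))/c_j ,
\end{equation}
where $g(\alpha)$ is the entropy of the mixture of a point mass, with
weight $\alpha$, and the uniform distribution on $q$ values.  Note
that $g(0)=\log q$ and $g(1)=0$.  As $q\to\infty$, the difference
$g(\alpha)-(1-\alpha)\log q$ tends to the binary entropy $h(\alpha)$.

Fix $\alpha_0,\ldots,\alpha_{N-2}\in(0,1)$.  In source $i$, for
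$0\leq i<N$, the tracks are independent.  Track $j$ has rate 0 if
$j<i$, rate 1 if $j=i$, and rate $\alpha_j$ if $j>i$.  Since
$n_i\geq1$, source $i$ is Markov of order $n_i$.  We choose a source
$I$ at random, with the distribution of the first success in
independent trials of biases $\alpha_0,\ldots,\alpha_{N-2}$, taking
$I=N-1$ if all fail.

{\em The model.}  Add a symbol $\#$ to the alphabet.  Let $\lambda=1$
in the states $\epsilon,\#,\ldots,\#^n$ and in all states whose length
is one of the $n_j$.  Let $\lambda=0$ elsewhere.  The state $\#^{n_j}$
emits the first symbol of source $j$ with probability
$\Pr(I=j\,|\,I\leq j)$, and otherwise emits $\#$.  The other states
$\#^i$ always emit $\#$.  A state $\#^iw$ of length $n_j$, with $w$
nonempty and free of $\#$, emits according to the conditional
distribution of source $j$ given $w$.  The remaining parameters are
arbitrary.  The output $X$ of this model is $\#^{n_I}$ followed by a
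sample of source $I$.

{\em The loss.}  Consider $m+1$ consecutive symbols that lie beyond
position $n$.  On track $j$, an echo can copy a key inside this window
only in the last $m+1-n_j=c_j$ positions, and exactly one of those is
a tick.  An earlier echo can only copy a key that lies outside the
window and is copied by no other echo, so it is distributed as a fresh
one.  Thus one coin on each track matters.  By our choice of $I$,
these $N-1$ coins are independent, with biases $\alpha_j$, once we
average over $I$.  They are also independent of the clocks, the keys
and the fresh echoes.

The window therefore has the same distribution as a window of the
process with independent tracks of rates
$\alpha_0,\ldots,\alpha_{N-2}$.  That process is Markov of order
$n\leq m$.  So for $t>n+m$, the conditional entropy
$H(X_t|X_{t-m}^{t-1})$ equals its entropy rate.  On the other hand,
${\rm E}[-\log p(X^T)]/T=H(X^T)/T$ tends to the mean entropy rate of
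source $I$.  By (\ref{entropy}) and (\ref{track}),
\begin{align*}
  \log\rho(n,d)
  &\geq\sum_{j}\frac{g(\alpha_j)-\Pr(I>j)\log q-\Pr(I<j)\,g(\alpha_j)}
                    {c_j}\\
  &=\sum_j\frac{\Pr(I\geq j)}{c_j}
     \big(g(\alpha_j)-(1-\alpha_j)\log q\big).
\end{align*}
As $q\to\infty$, this tends to $G_0$, where $G_{N-1}=0$ and
$G_j=h(\alpha_j)/c_j+(1-\alpha_j)G_{j+1}$.  The choice
$\alpha_j=1/(1+\sigma_{j+1}^{c_j})$ gives $G_j=\log\sigma_j$ for every
$j$, which proves the first inequality.

Finally, $(1+\sigma^c)^{1/c}$ increases with $\sigma$ and decreases
with $c$.  Replacing every $c_j$ in (\ref{sigma}) by the largest one,
$c_{N-2}=d+2N-3$, proves the second inequality.
\qed

The texts in this proof are generated by the non-emitting model
itself.  So the lower bound does not depend on our having allowed
arbitrary texts in (\ref{dominate}).

\subsection{Equal Orders}

Lemma~\ref{echo-lemma} does not apply to trigram models, which have
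order 2.  A direct argument settles that case.

\begin{lemma}\label{trigram-lemma}
$\rho(2,0)\geq2$.
\end{lemma}
\proof
Let $\delta$ be uniform in the states of length 0 and 1, and let
$\delta(a|ab)=1$.  Let $\lambda(a)=\eta$ and $\lambda(ab)=1$.  Then
every string has probability at least $((1-\eta)/k)^T$, and every
string $abab\ldots$ has probability at least $\eta/k^2$.

Fix $\rho>\rho(2,0)$ and let $\mu$ satisfy (\ref{dominate}).  The
alternating strings force $\mu(a|ab)\mu(b|ba)\geq\rho^{-2}$.  So the
mean of $\mu(a|ab)$ over all pairs $ab$ is at least $1/\rho$.  Now
take logarithms in (\ref{dominate}), average over all strings, and let
$T\to\infty$.  This gives
\[
  \log\frac{1-\eta}{k\rho}\;\leq\;
  \frac1{k^3}\sum_{a,b,c}\log\mu(c|ab)\;\leq\;
  \frac{k-1}{k}\log\frac{1-1/\rho}{k-1},
\]
where the second step discards the terms with $c=a$ and applies
Jensen's inequality to the rest.  Letting $k\to\infty$ and $\eta\to0$,
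we obtain $1/\rho\leq1-1/\rho$.
\qed

\begin{theorem}\label{equal-theorem}
$\rho(2,0)=\rho(3,0)=2$, and $2.47<\rho(n,0)<3.18$ for all $n\geq23$.
\end{theorem}
\proof
The upper bounds are in theorem~\ref{upper-theorem}.  The lower bounds
for $n=2$ and $n=3$ are lemma~\ref{trigram-lemma} and
lemma~\ref{echo-lemma} with $N=2$.  For $n\geq23$, take $N=12$.  The
numbers $v_j=\sigma_j^{2j+1}$ satisfy $v_{10}=2$ and
$v_j=1+v_{j+1}^{(2j+1)/(2j+3)}$.  Rounding down at each step shows
that $v_9,\ldots,v_0$ exceed
\[
  2.87,\ 3.56,\ 4.06,\ 4.36,\ 4.47,\ 4.40,\ 4.16,\ 3.76,\ 3.21,\ 2.47
\]
respectively, and $v_0=\sigma_0$.
\qed

The table collects our bounds on $\rho(n,0)$ for several model orders.
\begin{center}
\begin{tabular}{l|ccccccc}
{\it Model order} & 1 & 2 & 3 & 5 & 7 & 9 & $\geq23$\\ \hline
{\it Lower bound} & 1 & 2 & 2 & 2.25 & 2.36 & 2.40 & 2.47\\
{\it Upper bound} & 1 & 2 & 2 & 3 & 3.18 & 3.18 & 3.18
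\end{tabular}
\end{center}

\subsection{Additional Orders}

When the Markov model has many additional orders, the upper and lower
bounds meet.

\begin{theorem}\label{rate-theorem}
As $\min(n,d)\to\infty$,
\[
  \log\rho(n,d)=(1+o(1))\,\frac{\log\min(n,d)}{d}.
\]
For every odd $n\geq3$ and every $d$,
\[
  \frac{\log((n+1)/2)}{d+n-2}\;\leq\;\log\rho(n,d)\;\leq\;
  \frac{\log((n+1)/2)}{d+1}.
\]
\end{theorem}
\proof
Let $\nu=\min(n,d)$.  Theorem~\ref{upper-theorem} gives
$\rho(n,d)^{d+1}=O(\nu)$.  For the lower bound, use
lemma~\ref{echo-lemma} with $N=\lceil\nu/\log\nu\rceil$, so that
$N=o(d)$ and $\log N\sim\log\nu$.  The second claim follows from the
same two results with $N=(n+1)/2$.
\qed

The echo construction uses a large alphabet.  Our last lemma shows
that a binary alphabet already forces the loss $(1-o(1))(\log d)/d$,
as one sees by taking $N=\lceil d/\log d\rceil$.

\begin{lemma}\label{binary-lemma}
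Let $N\geq2$ and $n=d+4N$.  The supremum of $\rho(\phi,d)$ over order
$n$ models on the alphabet $\{0,1\}$ is at least $N^{1/(n+1)}$.
\end{lemma}
\proof
For $1\leq|w|\leq n$, let $\lambda(w)$ be $1-\eta$ if $|w|$ has the
parity of $n$, and $\eta$ otherwise.  Let $\delta(1|w)$ be $1-\eta$ if
$w$ contains no 1, and $\eta$ otherwise.  For $0\leq j<N$, let text
$j$ be the periodic sequence $0^{n_j}10^{n_j}1\ldots$\,.  The run that
climbs to length $n_j$ and then alternately emits and drops shows that
$p(x^T)\geq c\,(1-\eta)^{3T}$ on each of these texts, for some $c>0$.

Let $i=n_{N-1}=d+2N+2$, so that $i<m\leq2i+1$.  The context
$0^{m-i-1}10^{i}$ occurs once per period in every one of the texts.
In text $j$ it is followed by $0^{n_j-i}1$.  None of these $N$
continuations is a prefix of another, so any Markov model $\mu$ of
order $m$ gives one of them probability at most $1/N$.  The
corresponding text has period at most $n+1$, and on it
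$\mu(x^T)\leq N^{-T/(n+1)+O(1)}$.  Hence
$\rho(\phi,d)\geq(1-\eta)^3N^{1/(n+1)}$.  Let $\eta\to0$.
\qed

\section{Conclusion}\label{conclude-section}

The unbounded memory of a hierarchical non-emitting model is worth at
most $\log3.18<1.67$ bits per symbol over a Markov model of the same
order, and it can be worth more than 1.30 bits.  For trigrams, the
worst case is exactly one bit.  Against a Markov model with $d$
additional orders, the worst case over all $n$ is asymptotic to
$(\log d)/d$.

The permanence of the non-emitting transitions is the source of both
the memory and its limit.  It lets the model store information in its
state order.  But to use many orders, the model must use states that
are far shorter than $n$, and what it does from such a state stays
visible to a Markov model for a long time.

These are worst-case results about what the two classes can represent.
They do not explain the gains reported in \cite{rt98}, which are well
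below our bounds and which compare two models estimated from limited
data.  Two gaps also remain.  We have not determined
$\sup_n\rho(n,0)$ exactly.  And although
theorem~\ref{rate-theorem} gives the leading term of the loss, our
bounds place $\sup_n\rho(n,d)^{d+1}$ only between constant multiples
of $d/\log d$ and $d$.

\appendix
\section{General Transitions and Backoff}\label{general-appendix}

Ristad and Thomas define two further non-emitting models.  The general
mixture model may jump to any suffix of its state, with a probability
that depends on the whole state.  The non-emitting backoff model moves
to a suffix that depends on the symbol being emitted.  We treat them
together.

A {\em suffix model\/} of order $n$ has the strings of length at most
$n$ as its states, and starts in $\epsilon$.  In the state $w$, it
draws a pair $(y,w')$ from a distribution that depends only on $w$,
where $w'$ is a suffix of $wy$ of length at most $n$.  It emits $y$
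and moves to $w'$.  A mixture model, hierarchical or not, is a suffix
model if we record its state just before each emission.  A
non-emitting backoff model whose dictionary contexts have length at
most $n$ is a suffix model if we record the last $n$ symbols of its
state after each emission.  Let $\rho^*(n,d)$ be the supremum of the
advantage over suffix models of order $n$.

\begin{theorem}\label{general-theorem}
For all $n$ and $d$,
\[
  \rho^*(n,d)^{d+1}\leq
  \min\big\{n+1,\;\tfrac52(d+1)+\sqrt{10(d+1)}+2\big\}.
\]
In particular, $\rho^*(n,0)<8$, and the asymptotic formula of
theorem~\ref{rate-theorem} holds for $\rho^*$.
\end{theorem}
\proof
The new difficulty is that one long jump can put a right half into the
parse in many ways.  But a long jump also makes many later blocks
good, and we let those blocks pay for it.

Smooth the model so that, with probability $\eta$, it emits a uniform
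symbol and moves to $\epsilon$.  As before, it suffices to treat the
smoothed model.  The relations (\ref{pointer}) still hold.  At the
start of a block $[a,b]$ of length $d+1$, the state is one of the
$n+1$ suffixes of $x_{a-n}^{a-1}$.  Mixing over these, as in
lemma~\ref{count-lemma}, gives the first bound.

For the second, define the blocks and the parse as in
section~\ref{tree-section}.  Give each block $B=[a,b]$ of the parse
the label $(B,e)$ with $e=s_a-(b-m)$, whichever half it is.  If $B$
has length $\ell$, then $0\leq e\leq m+1-\ell$, and for a left half
also $e<\ell$.  For each such $e$, put $Q_{B,e}(x)=p_w(x_a^b)$ with
$w=x_{b-m+e}^{a-1}$.  The labels up to and including that of $B$ are
determined by $s_1,\ldots,s_a$.  So the Markov property applies at the
start of each block, and the chain rule argument proves
lemma~\ref{parse-lemma} for these labels.

Give $Q_{B,e}$ the weight $2^{-\lfloor e/(2\ell)\rfloor}$.  The total
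weight $W_B$ is at most $\ell$ for a left half and at most $4\ell$ for
a right half.  Put $y_B=0$ for roots.  For any other block $B$, with
parent $P$, define the number $y_B$ and the local predictor $K_B$ by
\[
  y_B=W_B+\sqrt{2y_P},\qquad
  y_BK_B=\sum_e2^{-\lfloor e/(2\ell)\rfloor}Q_{B,e}
         +\sqrt{2y_P}\,K_{P|B}.
\]
With $F_B=y_BK_B(x)$, the halves of a block $P$ other than a root now
satisfy $F_BF_{B'}\geq2F_P$.  Take the run supplied by
lemma~\ref{parse-lemma}.  Let $M$ be the number of its good blocks of
positive level, and let $J$ be the sum of $\lfloor e/(2\ell)\rfloor$
over its labels.  Splitting the parse down to the leaves takes $M$
splits, so
\[
  p(x_{u+1}^T|x^u)\;\leq\;2^{J}\prod_{B\in{\rm parse}}F_B
  \;\leq\;2^{J-M}\prod_{B\ {\rm a\ leaf}}F_B .
\]

We claim that $J\leq M+L$.  Continue the run, and the blocks, through
one more root.  This adds fewer than $L$ blocks of positive level.
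Only right halves contribute to $J$.  Let $B=[a,b]$ be a right half in
the parse, with label $(B,e)$ and parent $P$.  The
$\lfloor e/(2\ell)\rfloor$ blocks of length $2\ell$ that immediately
follow $P$ all end by position $b+e\leq T+L$.  They are good, because
$s_t\geq b+e-m$ for all $t\geq a$.  Charge one unit to each of them.
No block is charged twice, since $P$ is the nearest bad block of the
same level to its left.  This proves the claim.

Let $\bar y_r$ be the mean of $y_B$ over the level $r$ blocks of one
root.  Concavity gives
$\bar y_r\leq\frac52\ell_r+\sqrt{2\bar y_{r+1}}$.  By downward
induction, $\bar y_r\leq\frac52\ell_r+\sqrt{10\ell_r}+2$, because
$10\ell+2\sqrt{20\ell}+4\leq(\sqrt{10\ell}+2)^2$.  The geometric mean
of $y_B$ over the leaves is at most $\bar y_0$.  Hence
lemma~\ref{clock-lemma} applies with $C_0=2^L$ and
$\rho^{d+1}=\bar y_0$, which gives the second bound.  The asymptotic
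formula follows because $\rho(n,d)\leq\rho^*(n,d)$.
\qed

\end{document}
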